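# Characterizing Fixed Predictions via Box Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier gives a person a fixed prediction when no permitted action wins them the desired outcome. Lawless et al. (2025) describe such people by lists of confined boxes, and ask whether a richer format needs fewer items. We answer this question with circuits of boxes. Consider any linear classifier on integer features of polynomial range, with totally unimodular actionability constraints of bounded width. In polynomial time, we construct a circuit that contains nobody with recourse and omits at most an ε fraction of the population. Lists of boxes can need exponential length for the same guarantee. The constraints in the main theorem of Lawless et al. have width at most two. For scoring systems with small integer weights the circuit is exact, so region verification and the largest confined box problem take polynomial time. On minor-closed classes of linkage graphs, we prove that bounded width is also necessary. The main tool is a nonlinear Farkas certificate that remains valid after coarse rounding.

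## 1 Introduction

Models that allocate loans, jobs and medical care can reject a person whatever that person does (Ustun et al., 2019; Kothari et al., 2024). An auditor needs to know whether such people exist, who they are, and how many there are. Testing the rows of a dataset gives no certificate for anyone outside it.

Lawless et al. (2025) proposed to certify whole regions of the feature space. They search for a *confined box*, in which everyone has a fixed prediction, with a mixed-integer quadratically constrained program. Their main theorem uses total unimodularity to show that one Farkas certificate per box suffices under three assumptions, A.1–A.3.

Two questions remain. The program has no polynomial running time guarantee, and the list of boxes grows quickly: their experiments find at least 100 boxes with fewer than 50 features. They close by asking whether a more expressive class would give shorter descriptions.

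We address both questions by letting boxes share their parts in a circuit. Our contributions are:

1. **A small certified description.** For totally unimodular constraints of width $k$, we describe all but $\varepsilon$ of the population with fixed predictions by a circuit of size $\mathrm{poly}^{O(k^2)}$. The polynomial depends on the weights only through their bit length (Theorem 3.1). Under A.1–A.3, $k\le2$.
2. **Polynomial-time verification for scoring systems.** With small integer weights and bounded width, we verify regions exactly, find a largest confined box, and estimate the number of fixed predictions to any relative accuracy (Corollary 3.2).
3. **The boundary of these results.** On minor-closed classes of linkage graphs, small circuits exist if and only if the treewidth is bounded (Theorem 4.1). We also show what fails with large weights, without total unimodularity, and for decision trees (Theorem 4.2).

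**Related Work** Global summaries of recourse assign actions to groups in a dataset (Rawal & Lakkaraju, 2020; Chatzis et al., 2026). They do not certify that recourse is absent. Region verification resembles the adversary's problem in two-stage robust optimization, which is hard in general (Poss et al., 2026) and even for flows on series-parallel graphs (Rada et al., 2026).

The closest positive results approximate one halfspace, or a constant number of them, by a small branching program (Meka & Zuckerman, 2010; Gopalan et al., 2010). Chubarian & Turán (2020) extend this to Bayesian network classifiers of bounded pathwidth, and de Colnet & Mengel (2020) ask for further classes. The latter two algorithms are deterministic and achieve relative error, and we borrow their idea of rounding partial scores at quantiles. They do not apply here, because a fixed prediction is a conjunction of exponentially many threshold conditions, one per action. General methods for eliminating such a quantifier pay an exponential in the number of boundary states (Capelli & Mengel, 2019). At constant width, that number already grows with the feature range.

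Our proof also uses integer programming over branch decompositions (Cunningham & Geelen, 2007), reparameterization on trees (Wainwright et al., 2005), the local geometry of interior-point methods (Dikin, 1967), and barycentric spanners (Awerbuch & Kleinberg, 2004).

## 2 Problem Statement

An individual $x\in\mathbb Z^d$ takes an action $a$ and arrives at $z=x+a\in\mathbb Z^d$. The classifier gives the desired outcome when $w^\top z\ge t$. After scaling, $w\ne0$ and $t$ are integral. We write $W=\|w\|_1$.

**Actionability Constraints** The constraints consist of an integer matrix $A$ with $n$ rows and integer intervals $I_1,\dots,I_n\subseteq[-D,D]$, where $D\ge1$. A pair $(x,z)$ is *feasible* if the $i$th entry of $A(x,z)$ lies in $I_i$ for every $i$. The rows include $x_j$ and $z_j$ for every feature $j$.

The region $\mathcal R$ consists of the individuals who satisfy the rows that involve only $x$. Doing nothing is allowed, so $(x,x)$ is feasible for all $x\in\mathcal R$. The best reachable score and the set of fixed predictions are
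$$g(x)=\max\{w^\top z:(x,z)\text{ feasible}\},\qquad \mathcal F=\{x\in\mathcal R:g(x)<t\}.$$
Following Lawless et al., the region is *responsive* if $\mathcal F=\emptyset$ and *confined* if $\mathcal F=\mathcal R$. A box is confined if its intersection with $\mathcal R$ lies in $\mathcal F$.

**Width** For a set $S$ of rows, let $\kappa(S)$ be the dimension of the intersection of their span with the span of the other rows. It counts the linear statistics that the two sides share.

**Definition 2.1.** A *decomposition* is a rooted binary tree whose leaves are the rows of $A$. We identify a node with the set $S$ of rows below it. The *width* is the largest $\kappa(S)$ over all nodes.

Up to an additive one, the least width is the branch-width of the matroid of the rows.

**Definition 2.2.** A distribution $P$ on $\mathcal R$ is *$r$-separable* if the following holds at every node $S$. It is a mixture of at most $r$ distributions, in each of which the features whose rows $x_j$ lie in $S$ are independent of the remaining features.

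Any mixture of $r$ product distributions qualifies. So does the uniform distribution on $\mathcal R$, for the value of $r$ given in Section 3.

**Box Circuits**

**Definition 2.3.** A *box circuit* is an acyclic circuit with three kinds of gates:

- An input gate is an interval for one feature.
- A product gate takes the Cartesian product of two sets on disjoint sets of features.
- A union gate takes the union of sets on the same features.

Its size is the number of gates and wires. It is an *$\varepsilon$-description* for $P$ if its output $\mathcal C$ satisfies $\mathcal C\subseteq\mathcal F$ and $P(\mathcal F\setminus\mathcal C)\le\varepsilon$.

Box circuits are the multivalued form of decomposable negation normal form, or DNNF (Darwiche, 2001). Multiplying out an $\varepsilon$-description gives a list of confined boxes. One pass over the circuit tests membership, tests whether $\mathcal C$ meets a given box, or maximizes a sum of per-feature terms over $\mathcal C$.

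## 3 Verification via Box Circuits

**Key Result**

**Theorem 3.1.** *Let $A$ be totally unimodular and given with a decomposition of width at most $k$, where $1\le k\le n$. Given $\varepsilon\in(0,1]$ and $m\ge0$ individuals from $\mathcal R$, a deterministic algorithm builds a box circuit in time*
$$\big((m+1)/\varepsilon\big)^{O(k)}\,\big(nD\log 2W\big)^{O(k^2)}.$$
*Its output $\mathcal C$ has three properties.*

*(a) $\mathcal C\subseteq\mathcal F$.*

*(b) $\mathcal C$ contains every $x\in\mathcal R$ with $g(x)\le t-\varepsilon W$.*

*(c) If the individuals are independent draws from an $r$-separable $P$ and $m\ge2nr(2nD+1)^k/\varepsilon$, then $\mathbb E\,P(\mathcal F\setminus\mathcal C)\le\varepsilon$.*

Parts (a) and (b) hold for every sample, so distribution shift does not affect them. Part (c) needs no margin assumption, and applies even if the whole population is exponentially close to the threshold relative to $W$.

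No dataset is needed. The uniform distribution on $\mathcal R$ is $(2nD+1)^k$-separable and can be sampled in expected time $(nD)^{O(k)}$. Appendix A proves this fact, the theorem, and the next corollary.

**Corollary 3.2.** *In the setting of Theorem 3.1, one can do the following in deterministic time $W^{O(k)}(nD\log2W)^{O(k^2)}$:*

- *build a box circuit whose output is exactly $\mathcal F$;*
- *decide whether $\mathcal R$ is responsive, confined, or neither;*
- *find a largest confined box that meets $\mathcal R$, for any size measure that is a sum of per-feature terms.*

*A randomized algorithm estimates $|\mathcal F|$ within a factor $1\pm\delta$, with probability at least $3/4$, in time polynomial in this bound and $1/\delta$.*

The size measure of Lawless et al. is such a sum.

**Rounding a Certificate** The two sides of a node interact through at most $k$ integers, which we call the trace. A direct approach records the best score of one side for every trace. This table has up to $(2nD+1)^k$ entries, so rounding them separately leaves exponentially many tables. A Farkas certificate replaces the table by an affine function. However, its coefficients take exponentially many values, and small errors in them can invalidate it.

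We take a certificate on the central path and add two Euclidean norms to it. The result has $O(k^2)$ parameters at each node. It tolerates an error at each trace that grows with the distance of that trace from the central point. Total unimodularity shows that this tolerance is large enough for the parameters to be read off a polynomial sample.

### 3.1 Linear Recourse Constraints

Lawless et al. allow bounds on $x_j$, $a_j$ and $z_j$, together with $K$-hot constraints and directional linkages. We treat both of the latter as *groups*.

A group is a set $J$ of features with signs $\sigma_j\in\{\pm1\}$. It may bound any of the three sums $\sum_J\sigma_jx_j$, $\sum_J\sigma_ja_j$ and $\sum_J\sigma_jz_j$. Alternatively, it may bound a single sum that takes one of $x_j,a_j,z_j$ from each feature. A linkage is a group of two features with opposite signs.

In these terms, A.1–A.3 require that the $K$-hot groups are disjoint, that the linkages form a forest, and that each tree of this forest has at most one feature in a $K$-hot group.

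**Proposition 3.3.** *Under A.1–A.3, $A$ is totally unimodular, and a decomposition of width at most two can be found in polynomial time.*

Total unimodularity is the lemma behind Theorem 3.2 of Lawless et al. Appendix B includes a proof because our groups may constrain $x$, $a$ and $z$ at once.

## 4 Limits of Region Verification

A *linkage instance* on a graph has one feature per vertex and bounds on each $x_j$, $a_j$ and $z_j$. Each edge, oriented as $(i,j)$, imposes $x_i\le x_j$ and $z_i\le z_j$. These systems are always totally unimodular.

**Theorem 4.1.** *Consider linkage instances on a minor-closed class of graphs.*

*(a) If the class has bounded treewidth, every product distribution on $\mathcal R$ has an $\varepsilon$-description of size $\mathrm{poly}(d,D,\log2W,1/\varepsilon)$. Responsiveness is decidable in time $\mathrm{poly}(d,D,W)$.*

*(b) Otherwise, some product distributions require $\frac1{4d}$-descriptions of size $2^{\Omega(\sqrt d)}$, and deciding responsiveness is coNP-complete. Both hold for binary features and weights in $\{-1,0,1\}$.*

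Thus total unimodularity alone gives neither short descriptions nor, unless P = NP, fast verification. The next result accounts for the other ingredients of Section 3.

**Theorem 4.2.** *The following hold for binary features.*

*(a) With immutable features and unit weights, covering half of $\mathcal F$ can require $2^{(d-3)/2}$ confined boxes.*

*(b) Under A.1–A.3, deciding responsiveness is coNP-complete when the weights are written in binary.*

*(c) Without total unimodularity, a product distribution can require $\frac14$-descriptions of size $2^{\Omega(\sqrt d)}$. This occurs with entries in $\{-1,0,1\}$, $W=1$, $n=O(d)$ and $k,D=O(\log d)$.*

*(d) The same lower bound holds for one decision tree with $O(d)$ leaves, when each feature is either immutable or free.*

At the parameters of (c), total unimodularity would give size $2^{O(\log^3d)}$. The error $\varepsilon$ is also unavoidable for large weights, since some halfspaces have no exact DNNF of polynomial size (de Colnet, 2020). Appendix C proves both theorems.

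## 5 Concluding Remarks

Under the assumptions of Lawless et al., the fixed predictions of a linear classifier have a certified description of polynomial size, up to an arbitrarily small share of the population. Total unimodularity and small width together make this possible. The results have three limitations.

- The polynomials have large degree, and we have not implemented the construction. A circuit of this size supports queries but is too large to read.
- The bounds are polynomial in $D$ rather than $\log D$, so continuous features must be discretized.
- We do not know whether the exponent $O(k^2)$ can be reduced to $O(k)$.

# Appendix

## A Proof of Theorem 3.1 and Corollary 3.2

### Setup

We treat individuals and boxes together. A *choice* $\xi$ selects a nonempty integer interval $\xi_i\subseteq I_i$ for each row of the form $x_j$, and sets $\xi_i=I_i$ for the other rows. Individuals are the choices that select singletons.

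Order the rows so that $A=\binom{I}{A'}$, and put $M=[A',-I]$. Then $M$ is totally unimodular, and $V=\ker M$ is the column space of $A$. Let $\Lambda=V\cap\{-D,\dots,D\}^n$. Let $c\in\mathbb Z^n$ equal $w_j$ on row $z_j$ and zero elsewhere.

Call $\xi$ *admissible* if some $v\in\Lambda$ has $v_i\in\xi_i$ for all $i$. Equivalently, its box meets $\mathcal R$. Let $g(\xi)$ be the largest $c^\top v$ over such $v$.

We may clamp $t$ to $[-WD,2WD]$, which changes neither $\mathcal F$ nor the set in (b). Define
$$f_i(y)=c_iy-2WD\operatorname{dist}(y,\xi_i),\qquad F_S(v_S)=\sum_{i\in S}f_i(v_i),\qquad F=F_{[n]}.$$
A point of $\Lambda$ that violates $\xi$ has $F\le-WD$. Hence $\max_\Lambda F=g(\xi)$ for admissible $\xi$.

Each $f_i$ is concave, and affine between consecutive integers. By the Hoffman–Kruskal theorem, $V$ meets every box with integer bounds in an integral polytope. Applying this to the box $[\lfloor v\rfloor,\lceil v\rceil]$ gives:

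> **(R)** Every $v\in V\cap[-D,D]^n$ is the mean of a random $\tilde v\in\Lambda$ with $\mathbb EF(\tilde v)=F(v)$.

**Traces** Let $M_S$ denote the columns of $M$ indexed by a node $S$, and let $\bar S$ be the complement of $S$. The *trace* of $v$ at $S$ is $M_Sv_S$. Let $E_S$ and $T_S$ be the sets of traces of $V$ and of $\Lambda$. By (R), $T_S$ affinely spans $E_S$.

On $V$, the trace map has kernel $(V\cap\mathbb R^S)\oplus(V\cap\mathbb R^{\bar S})$. Therefore
$$\dim E_S=\operatorname{rank}A_S+\operatorname{rank}A_{\bar S}-2d=\kappa(S),$$
where $A_S$ consists of the rows in $S$. A trace is thus determined by at most $k$ of its coordinates. On $T_S$ these are integers in $[-nD,nD]$, so
$$|T_S|\le T:=(2nD+1)^k.$$

For $\tau\in T_S$, maximize over integer vectors with entries in $[-D,D]$ to define
$$\phi_S(\tau)=\max_{M_Sv_S=\tau}F_S(v_S),\qquad\psi_S(\tau)=\max_{M_{\bar S}v_{\bar S}=-\tau}F_{\bar S}(v_{\bar S}),\qquad G_S=t-\phi_S-\psi_S.$$
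All three are integers of absolute value at most $U:=7nWD^2$. For admissible $\xi$ we have $G_S\ge t-g(\xi)$. By total unimodularity, linear programming lists $T_S$ and computes $\phi_S$.

**Labelings** A *labeling* assigns a function $\hat u_S:T_S\to\mathbb R$ to every node. At the root, whose only trace is $0$, the label is $t$. The labeling is *valid for $\xi$* if
$$\phi_S(\tau)<\hat u_S(\tau)\tag{1}$$
at every leaf $S$, and
$$\hat u_{S_1}(\tau_1)+\hat u_{S_2}(\tau_2)<\hat u_S(\tau_1+\tau_2)\tag{2}$$
at every node $S$ with children $S_1,S_2$. Both are required whenever all arguments lie in the respective trace sets.

Adding these inequalities along the traces of any $v\in\Lambda$ gives $F(v)<t$. So an admissible choice with a valid labeling has $g(\xi)<t$.

### A certificate that tolerates errors

Put $\theta_S=(2|S|-1)/(2n-1)$ and $q=2D+1$.

**Lemma 1.** *Let $\xi$ be admissible, with $\gamma=t-g(\xi)\ge1$. At each node there are functions $\ell_S,\alpha_S,\beta_S$ on $E_S$, where $\ell_S$ is affine and $\alpha_S,\beta_S$ are Euclidean norms of affine maps into $\mathbb R^k$. With*
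$$N_S=\gamma/2+\alpha_S+\beta_S,\qquad u_S=\ell_S-\alpha_S+\theta_SN_S,$$
*they satisfy the following.*

*(i) On $T_S$, we have $\phi_S\le\ell_S\le\phi_S+G_S-\gamma/2$ and $N_S\le G_S$.*

*(ii) A labeling is valid for $\xi$ if $|\hat u_S-u_S|\le N_S/(8n)$ on $T_S$ at every non-root node.*

*(iii) If $e$ is affine on $E_S$ and $|e|\le\eta G_S$ on $T_S$, then $|e|\le16nq\eta N_S$ on $T_S$.*

*Proof.* Let $\mu=\gamma/(2nq)$. Consider positive probability vectors $p_1,\dots,p_n$ on $\{-D,\dots,D\}$ whose vector of means $\bar v$ lies in $V$. Among them, maximize
$$\sum_{i,y}p_{iy}f_i(y)+\mu\sum_{i,y}\log p_{iy}.$$
The uniform distributions are feasible, and the objective tends to $-\infty$ at the boundary. So a maximizer exists, and it has Lagrange multipliers $h_i$ and $\pi$ with
$$f_i(y)+\mu/p_{iy}=h_i+(\pi^\top M_i)\,y\qquad\text{for all }i,y.\tag{3}$$

Let $H=\sum_ih_i$. Summing (3) at a maximizer of $F$ on $\Lambda$ gives $H\ge g(\xi)$. Averaging (3) under $p$ and using concavity and (R) gives $H\le F(\bar v)+nq\mu\le g(\xi)+\gamma/2$. Thus
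$$t-\gamma\le H\le t-\gamma/2.\tag{4}$$

Let $s_i=\sum_yp_{iy}|y-\bar v_i|>0$. Minimizing over real vectors, define
$$\ell_S(\tau)=\sum_{i\in S}h_i+\pi^\top\tau,\qquad\alpha_S(\tau)=\mu\min_{M_Sv_S=\tau}\Big(\sum_{i\in S}\frac{(v_i-\bar v_i)^2}{s_i^2}\Big)^{1/2}.$$
Define $\beta_S(\tau)$ in the same way as $\alpha_S(\tau)$, with $\bar S$ and $-\tau$ in place of $S$ and $\tau$. The least-squares minimizers are affine in $\tau$, and $\dim E_S\le k$. Hence $\alpha_S$ and $\beta_S$ have the stated form.

*Part (i).* The definition of $s_i$ gives $1/p_{iy}\ge|y-\bar v_i|/s_i$. Sum (3) at the maximizers defining $\phi_S(\tau)$ and $\psi_S(\tau)$, and use $\|\cdot\|_2\le\|\cdot\|_1$. This yields
$$\alpha_S\le\ell_S-\phi_S,\qquad\beta_S\le H-\ell_S-\psi_S.\tag{5}$$
Together with (4), these imply (i).

*Part (ii).* At a leaf, (5) gives $u_S-\phi_S\ge N_S/(2n-1)>N_S/(8n)$. So (1) holds.

At an internal node, use subscripts $1,2$ for the children. Evaluate their functions at $\tau_1,\tau_2$, and those of $S$ at $\tau_1+\tau_2$. Then $\ell_S=\ell_1+\ell_2$. Concatenating least-squares minimizers gives
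$$\alpha_S\le\alpha_1+\alpha_2,\qquad\beta_1\le\alpha_2+\beta_S,\qquad\beta_2\le\alpha_1+\beta_S.$$
So each of $N_S,N_1,N_2$ is at most $\Sigma:=\gamma/2+\alpha_1+\alpha_2+\beta_S$. Writing $u_S=\ell_S+\beta_S+\gamma/2-(1-\theta_S)N_S$, we get
$$u_S-u_1-u_2=\Sigma-(1-\theta_S)N_S-\theta_1N_1-\theta_2N_2\ge(\theta_S-\theta_1-\theta_2)\Sigma=\frac{\Sigma}{2n-1}.$$
The three permitted errors total at most $3\Sigma/(8n)$, which is smaller. At the root, $u_S(0)=H+\gamma/2\le t$, so using the label $t$ can only increase the slack. Hence (2) holds.

*Part (iii).* First consider any $v\in V$ with $|v_i-\bar v_i|\le s_i/2$ for all $i$. Let $\chi_i(y)=\operatorname{sign}(y-\bar v_i)$ and
$$p'_{iy}=p_{iy}\Big(1+\frac{v_i-\bar v_i}{s_i}\big(\chi_i(y)-\mathbb E_{p_i}\chi_i\big)\Big).$$
This is a probability vector with mean $v_i$, and $p'_i\le2p_i$. In particular $v\in[-D,D]^n$. By concavity, (3) and (4),
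$$F(v)\ge\sum_{i,y}p'_{iy}f_i(y)\ge H-2nq\mu\ge t-2\gamma.$$
Take $\tilde v$ from (R). Since $e$ is affine,
$$|e(M_Sv_S)|\le\eta\,\mathbb E\,G_S(M_S\tilde v_S)\le\eta\,\mathbb E\,[t-F(\tilde v)]\le2\eta\gamma.\tag{6}$$

Now let $\tau\in T_S$. Concatenate the minimizers defining $\alpha_S(\tau)$ and $\beta_S(\tau)$. The result is a point $v'\in V$ with trace $\tau$ and $|v'_i-\bar v_i|\le s_iN_S(\tau)/\mu$.

Put $\lambda=2N_S(\tau)/\mu\ge1$. Then (6) applies to both $\bar v$ and $v=\bar v+(v'-\bar v)/\lambda$. Since $v'=\lambda v-(\lambda-1)\bar v$, we obtain
$$|e(\tau)|\le4\lambda\eta\gamma=16nq\eta N_S(\tau).\qquad\square$$

### A short list of labels

The next lemma is the barycentric spanner argument.

**Lemma 2.** *For every $\omega:T_S\to(0,\infty)$ there is an affine basis $B\subseteq T_S$ of $E_S$ such that every affine map $e$ into a normed space satisfies*
$$\max_{T_S}\|e\|/\omega\le(k+1)\max_B\|e\|/\omega.$$

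*Proof.* Among the vectors $(\tau,1)/\omega(\tau)$, choose a basis of $E_S\times\mathbb R$ of maximum volume. By Cramer's rule, every other such vector has coefficients in $[-1,1]$ in this basis. Apply the linear extension of $e$. $\square$

The *anchors* at $(S,\tau)$ are the values $\phi_S(\tau)$ of the $m$ given individuals, together with all multiples of $\lceil\varepsilon W\rceil$ in $[-U,U]$. Call $\xi$ *anchored* if, for every non-root $S$ and every $\tau\in T_S$, some anchor is within $G_S(\tau)$ of $\phi_S(\tau)$.

Let $K=136n^2q(k+1)$, and define a set of floating-point numbers
$$Q=\{j2^b/K:\ j,b\in\mathbb Z,\ |j|\le4K,\ 1/2\le2^b\le U\}.$$
If $\omega\in[1/2,U]$, every number in $[-2\omega,2\omega]$ is within $\omega/K$ of a member of $Q$.

A *candidate* at a non-root node $S$ is a function
$$\hat\ell-(1-\theta_S)\|\hat\alpha\|_2+\theta_S\|\hat\beta\|_2$$
on $T_S$, with its values rounded down to multiples of $1/K$. Its parts are restricted as follows.

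- The function $\hat\ell$ is affine. At each point $\tau$ of some affine basis in $T_S$, its value is an anchor at $(S,\tau)$ plus a member of $Q$.
- The maps $\hat\alpha,\hat\beta:E_S\to\mathbb R^k$ are affine. On some affine basis in $T_S$, all their coordinates lie in $Q$.

The number of candidates at a node is at most
$$\Big(T\,(m+1+14nD^2/\varepsilon)\,|Q|\Big)^{k+1}\Big(T\,|Q|^{2k}\Big)^{k+1}.\tag{7}$$
Since $|Q|=(nD\log2W)^{O(1)}$, this is within the bound of Theorem 3.1. The candidates can be listed in time polynomial in that bound, as each rounding involves only two square roots of rationals.

**Lemma 3.** *If $\xi$ is admissible and anchored, and $g(\xi)<t$, then some labeling by candidates is valid for $\xi$.*

*Proof.* Fix a non-root node. Put $\ell^+=\ell_S+\theta_S\gamma/2$, so that
$$u_S=\ell^+-(1-\theta_S)\alpha_S+\theta_S\beta_S.$$
By Lemma 1(i), $\ell^+(\tau)$ is within $G_S(\tau)$ of $\phi_S(\tau)$, and hence within $2G_S(\tau)$ of an anchor.

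Take the basis of Lemma 2 for $\omega=G_S$, and choose $\hat\ell$ with error at most $G_S/K$ on it. Then $|\hat\ell-\ell^+|\le(k+1)G_S/K$ on $T_S$. Lemma 1(iii) turns this into
$$|\hat\ell-\ell^+|\le16nq(k+1)N_S/K.$$

Next take the basis for $\omega=N_S$, noting that $1/2\le N_S\le U$. On this basis, round each coordinate of the affine maps behind $\alpha_S,\beta_S$ to $Q$, with error at most $N_S/K$. Each map then has Euclidean error at most $(k+1)\sqrt k\,N_S/K$ on $T_S$.

The final rounding costs at most $1/K\le2N_S/K$. The total error is at most $17nq(k+1)N_S/K=N_S/(8n)$, so Lemma 1(ii) applies. $\square$

The central point is used only to prove that such candidates exist. The algorithm never computes it.

### The circuit

Create a gate $(S,\hat u,\tau)$ for each node $S$, each candidate $\hat u$ (the label $t$ at the root), and each $\tau\in T_S$.

- At a leaf $i$, the gate accepts those $\xi_i$ that satisfy (1) and contain an integer $y$ with $M_iy=\tau$. For individuals, this is a set of values of $x_j$ if row $i$ is $x_j$. For other rows it is a Boolean constant.
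- At an internal node, the gate is the union of the products $(S_1,\hat u_1,\tau_1)\times(S_2,\hat u_2,\tau_2)$. The union ranges over labels satisfying (2) and traces with $\tau_1+\tau_2=\tau$.

The output is the root gate. Eliminating constants leaves a box circuit whose products follow the decomposition. By (7), it can be built in the claimed time.

The traces in the gates witness admissibility. So the circuit accepts exactly the admissible choices that have a valid labeling by candidates. This proves (a).

If $g(\xi)\le t-\varepsilon W$, every $G_S(\tau)$ is at least $\lceil\varepsilon W\rceil$. The grid of multiples then makes $\xi$ anchored, and Lemma 3 proves (b).

For (c), let $x^0$ be a fresh draw and let $x^1,\dots,x^m$ be the sample. Fix $(S,\tau)$, and let $\Phi_j$ be the value of $\phi_S(\tau)$ for $x^j$. This value depends only on the features whose rows lie in $S$, while $\psi_S(\tau)$ depends only on the others.

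Let $\rho_j$ be the mixture component of $x^j$ in Definition 2.2. For each component $\rho$, draw $B_\rho$ from the conditional law of $t-\psi_S(\tau)$, independently of all pairs $(\rho_j,\Phi_j)$. By conditional independence, we may take the value of $t-\psi_S(\tau)$ for $x^0$ to be $B_{\rho_0}$.

Suppose $x^0\in\mathcal F$ and the anchor condition fails at $(S,\tau)$. Then $\Phi_0<B_{\rho_0}$, and no other $\Phi_j$ lies in $[\Phi_0,B_{\rho_0})$. So, for some $\rho$, index $0$ is the unique maximizer of $\Phi_j$ among the values below $B_\rho$.

At most $r$ of the $m+1$ indices have this property. The $\Phi_j$ are exchangeable and independent of the $B_\rho$, so the event has probability at most $r/(m+1)$. A union bound over fewer than $2nT$ pairs $(S,\tau)$, together with Lemma 3, gives
$$\mathbb E\,P(\mathcal F\setminus\mathcal C)\le\frac{2nTr}{m+1}\le\varepsilon.\qquad\square$$

**The uniform distribution** Form traces for the subsystem of rows that involve only $x$. This subsystem is totally unimodular, and its width on the same tree is at most $k$.

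If two individuals of $\mathcal R$ have the same trace at $S$, combining the first one's row values on $S$ with the second one's on $\bar S$ gives an individual of $\mathcal R$ with that trace. Hence $\mathcal R$ is a disjoint union of at most $T$ product sets, and its uniform distribution is $T$-separable. To sample it, count the partial solutions for each trace from the leaves upward, then draw traces from the root downward in proportion to these counts.

**Proof of Corollary 3.2.** Take $m=0$ and $\varepsilon=1/W$. Scores are integers, so (a) and (b) give $\mathcal C=\mathcal F$. The region is responsive exactly when $\mathcal C$ is empty. It is confined exactly when the maximum of $w^\top z$ over all feasible pairs is below $t$, which is one linear program.

For boxes, let each leaf $x_j$ range over all $O(D^2)$ subintervals. The proofs of (a) and (b) apply to these choices too. So the circuit accepts exactly the confined boxes that meet $\mathcal R$. Taking maxima at unions and sums at products finds a largest one.

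Finally, encode feature values in binary. The circuit for $\mathcal F$ becomes a structured DNNF, meaning that its products follow one fixed tree. Arenas et al. (2021) give a fully polynomial randomized approximation scheme for counting the models of a structured DNNF. $\square$

## B Proof of Proposition 3.3

Join each group to its features. Under A.1–A.3, this incidence graph is a forest. Root each of its trees at a feature.

**Total unimodularity** Call a subset of the $(x_j,z_j)$-plane *good* if it is empty, an integer point, the whole plane, or a line on which one of $x_j,z_j,a_j$ equals an integer. Good sets are closed under intersection, addition and negation. The image of a good set under one of the three forms is empty, an integer, or $\mathbb R$. The preimage of any such set is good.

Set some rows of $A$ equal to integers. By induction from the leaves, the equations in the subtree of feature $j$ restrict $(x_j,z_j)$ to a good set. Any feature can serve as the root. So if the system has a unique solution, that solution is integral.

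It follows that every nonsingular $2d\times2d$ submatrix of $A$ has an integer inverse, and hence determinant $\pm1$. Since $A$ contains the identity, it is totally unimodular.

**Width** At each vertex of the forest, merge the decompositions of its child subtrees one at a time. Merge the vertex's own rows separately, and then join the two results. Finally merge the components. Each node $S$ is of one of four types.

1. It is a subset of one vertex's own rows. These have rank at most two.
2. It is a union of child subtrees of a feature $j$, possibly with the rows of $j$. It shares only the variables $x_j,z_j$ with the other rows.
3. It is a union of child subtrees of a group. Outside $S$, only that group's rows involve the variables of $S$, and their restrictions to those variables have rank at most two.
4. It is a union of components, and shares no variables with the other rows.

In each case $\kappa(S)\le2$. $\square$

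## C Proofs of Theorems 4.1 and 4.2

A *balanced rectangle* in $\{0,1\}^N$ is a product set over a partition of the coordinates into two parts, each of size at least $N/3$. Bova et al. (2016) show that the output of a DNNF of size $L$ is a union of $O(L)$ balanced rectangles. On binary features a box circuit is a DNNF, and fixing features does not increase its size.

For totally unimodular systems, responsiveness is in coNP because $g(x)$ is the value of a linear program.

**Proof of Theorem 4.1(a).** Each row is a variable or a difference of two variables, so $A$ is totally unimodular. Compute a tree decomposition whose bags have bounded size $b$. Attach each row to a bag containing its features, copying bags to keep the tree binary. The two sides of any node share only features of one bag, so the width is at most $2b$. Apply Theorem 3.1 and Corollary 3.2. $\square$

**Proof of Theorem 4.1(b).** A minor-closed class of unbounded treewidth contains every planar graph (Robertson & Seymour, 1986).

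Given a planar graph, create an immutable bit for each vertex. For each edge, create a free bit of weight one that is at most each of its endpoints. The linkage graph is a subdivision of the given graph, so it is planar. The edge bits can contribute exactly $e(x)$, the number of edges with both endpoints equal to one.

Give each vertex weight $-1$. Then $\min g$ is minus the independence number, because switching off an endpoint of a counted edge never increases $g$. Independent set is NP-complete on planar graphs (Garey et al., 1976), which proves coNP-hardness.

For the size bound, use the $s\times s$ grid and give each vertex weight zero. Let $P$ make the vertex bits uniform and the edge bits zero, and fix the edge bits to zero in the circuit. Choose $t$ so that $Z=\{e=t-1\}$ has probability at least $1/(2s^2)$. Since $d\ge s^2$, a $\frac1{4d}$-description covers probability at least $1/(4s^2)$ within $Z$.

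Consider a balanced rectangle inside $\mathcal F$. Its partition cuts at least $s/3$ edges. Indeed, if both parts contain a full row, then every column is cut. Otherwise one part contains no full row, and each of the at least $s/3$ rows that it meets is cut. Greedily select $\nu\ge s/96$ cut edges that form an induced matching.

Fix all bits outside this matching, and let $y,y'\in\{0,1\}^\nu$ be the bits on its two sides. Then
$$e=e_1(y)+e_2(y')+y^\top y'$$
for some functions $e_1,e_2$. Suppose $(y,y')$ and $(\tilde y,\tilde y')$ both lie in the rectangle and in $Z$. The two crossed pairs lie in the rectangle, so they have $e\le t-1$. Therefore
$$(y-\tilde y)^\top(y'-\tilde y')\ge0.$$
If $y+y'=\tilde y+\tilde y'$, the left side equals $-\|y-\tilde y\|^2$, and the two points coincide. This is Minty's parametrization of a monotone relation.

So at most $3^\nu$ of the $4^\nu$ assignments lie in both the rectangle and $Z$. Each rectangle covers probability at most $(3/4)^\nu$ within $Z$. The circuit therefore has size $2^{\Omega(s)}=2^{\Omega(\sqrt d)}$. $\square$

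**Proof of Theorem 4.2.**

*(a)* This is the standard bound for majority. Let $d$ be odd and $t=(d+1)/2$, so $|\mathcal F|=2^{d-1}$. A confined box has at most $(d-1)/2$ free coordinates. Covering $2^{d-2}$ points therefore takes at least $2^{(d-3)/2}$ boxes.

*(b)* Reduce from Partition with positive integers $s_1,\dots,s_N$ of sum $2L$. Create:

- immutable bits $x_j$ of weight $-s_j$;
- free bits $y_j$ of weight $2s_j$;
- a free bit $y_0$ of weight $-2L$.

The linkages $y_j\le x_j$ and $y_j\le y_0$ form a tree, so A.1–A.3 hold. With $\sigma=\sum_js_jx_j$, the two values of $y_0$ give
$$g=\max(-\sigma,\ \sigma-2L)=|\sigma-L|-L.$$
For $t=1-L$, a fixed prediction exists exactly when some subset sums to $L$.

*(c)* Take a 3-regular expander on $N$ vertices, with an immutable bit $x_u$ for each vertex. Add $b=\lceil\log_2(3N/2)\rceil$ free address bits $y$ and a free flag $y_0$. Only the flag has weight, and this weight and $t$ both equal one.

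Map the addresses $\sigma\in\{0,1\}^b$ onto the edges. For each address and each endpoint $u$ of its edge, impose
$$y_0\le x_u+\|y-\sigma\|_1$$
before and after the action. This constraint is linear on bits, with coefficients in $\{-1,0,1\}$. Grouping the rows by vertex gives width at most $2b+4$. An individual has a fixed prediction exactly when their vertex bits form an independent set.

As in the disjointness bound of Babai et al. (1986), let each vertex bit be one independently with probability $p=(3N)^{-1/2}$. Set the other bits to zero. A union bound over the edges gives $P(\mathcal F)\ge1/2$.

By expansion, every balanced partition cuts a matching of $\Omega(N)$ edges. In a rectangle inside $\mathcal F$, each of these edges has an endpoint that is zero throughout. The rectangle therefore has probability at most $(1-p)^{\Omega(N)}=e^{-\Omega(\sqrt N)}$. Covering probability $1/4$ needs $2^{\Omega(\sqrt d)}$ rectangles.

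*(d)* Remove the flag and its constraints from (c). Use a decision tree that reads the address, then reads both endpoints of the addressed edge, and accepts when both are one. Fixed predictions again correspond to independent sets, so the same bound applies. $\square$
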